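# Last-Iterate Inconsistency of Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein variational gradient descent (SVGD) approximates a target distribution by $N$ interacting particles. For general smooth kernels its particles are known to be accurate on average over time. It has remained open whether $(i)$ the last iterate is consistent as $N$ and the running time grow, and whether $(ii)$ the particles follow their mean-field limit uniformly in time. We show that both properties can fail, even when the target is a standard Gaussian and the particles start as independent samples from it. In every dimension $d\ge2$ we construct one smooth, bounded, universal kernel whose Stein discrepancy controls weak convergence, together with deterministic sequences $N_j,t_j\to\infty$. With probability above $1/8$, none of the $N_j$ particles lies within distance $j$ of the origin at time $t_j$. Such kernels approximate every smooth kernel on compact sets, and the failure is Baire generic in a natural class of decaying kernels.

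## 1 Introduction

Stein variational gradient descent (Liu and Wang, 2016) is a deterministic particle method used in Bayesian inference and generative modelling. Given a target density $\pi$ on $\mathbb R^d$ and a positive semidefinite kernel $k$, its continuous-time form is

$$
\dot X^i=\frac1N\sum_{l=1}^N\Big[k(X^i,X^l)\nabla\log\pi(X^l)+\nabla_2k(X^i,X^l)\Big],\qquad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{X^i(t)}. \tag{1}
$$

A user runs (1) for a long time and keeps the final particles. This practice calls for *last-iterate consistency*: $\mu^N_t\to\pi$ in probability as $N,t\to\infty$. The mean-field limit $\mu_t$ converges to $\pi$ under mild conditions (Liu, 2017; Lu et al., 2019). It would therefore suffice to have *uniform-in-time propagation of chaos*: $\sup_t\mathbb E\,d_{\rm BL}(\mu^N_t,\mu_t)\to0$ as $N\to\infty$. The question of whether SVGD has this property goes back at least to Korba et al. (2020).

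For general kernels, the known guarantees either limit the running time or average over it. Shi and Mackey (2023) stop at a time that grows very slowly with $N$. Carrillo and Skrzeczkowski (2023) reach times of order $\sqrt N$ from initial data near the target. Banerjee et al. (2025) bound the time average of the squared kernel Stein discrepancy (KSD) by $O(1/N)$.

Guarantees at all times require extra structure. They are known for Gaussian targets with bilinear kernels and related finite-dimensional models (Liu et al., 2023; Balasubramanian et al., 2026). They are also known for a target-adapted kernel on compact manifolds (Teolis and de Hoop, 2026), and after adding Langevin noise (Banerjee and Kim, 2026).

We answer the general question in the negative. Our results are the following.

- **Failure at deterministic times.** Theorem 1 gives a kernel for which both properties fail, for a Gaussian target and i.i.d. initialization. The error fails to tend to zero in the bounded Lipschitz metric and is unbounded in KSD and Wasserstein distance.
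- **Failure despite convergence control.** The same kernel is smooth, bounded and universal, and its KSD controls weak convergence. Its time averages are consistent uniformly over all horizons (Implication 1).
- **Generic failure.** Theorem 2 shows that failing kernels form a residual set among smooth kernels with mild decay.
- **Stability and instability at finite rank.** Lemma 1 shows that a class of finite-rank kernels keeps an exact sample nearly still forever. Proposition 2 shows that an arbitrarily small perturbation of rank five destroys this stability.

**Notation.** Subscripts denote coordinates and superscripts label particles. We write $e_1,\dots,e_d$ for the standard basis, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\mu h=\int h\,d\mu$. The bounded Lipschitz and 1-Wasserstein distances are $d_{\rm BL}$ and $W_1$. From now on, **$d\ge2$, $\pi=\mathcal N(0,I_d)$, and $X^1(0),\dots,X^N(0)$ are i.i.d. with law $\pi$.** The mean-field solution is then $\mu_t\equiv\pi$.

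## 2 Particle Dynamics and Kernel Stein Discrepancies

### 2.1 Kernels generated by features

Let $\mathcal K$ be the set of smooth positive semidefinite kernels for which every function
$$\langle x\rangle^{1/2}\langle y\rangle^{1/2}\,\partial_x^\alpha\partial_y^\beta k(x,y)$$
vanishes at infinity on $\mathbb R^{2d}$. The supremum norms of these functions make $\mathcal K$ a closed subset of a Fréchet space. For $k\in\mathcal K$, the vector field in (1) is smooth and has at most linear growth, so solutions exist for all time.

For a smooth scalar function $f$, set
$$
\mathcal Df(x)=\nabla f(x)-xf(x),\qquad \|f\|_m=\sup_x\,\langle x\rangle^{1/2}\max_{|\alpha|\le m}|\partial^\alpha f(x)|.
$$

**Definition 1 (Basic features).** A function is a *basic feature* if it lies in $C_c^\infty(\mathbb R^d)$ or is a multiple of one of the functions $g_a(x)=x_a/\langle x\rangle^2$, $1\le a\le d$.

If $f$ is basic, then $\langle x\rangle f$ and $\mathcal Df$ are bounded and $\pi(\mathcal Df)=0$. Let $\mathcal F$ be a countable family of basic features with $\sum_{f\in\mathcal F}\|f\|_m^2<\infty$ for every $m$. Then $k_{\mathcal F}(x,y)=\sum_{f\in\mathcal F}f(x)f(y)$ belongs to $\mathcal K$. For this kernel, the dynamics (1) and the KSD (Chwialkowski et al., 2016; Liu et al., 2016; Gorham and Mackey, 2017) take the form

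$$
\dot X^i=\sum_{f\in\mathcal F}f(X^i)\,\mu^N_t(\mathcal Df),\qquad \mathrm{KSD}^2(\mu)=\sum_{f\in\mathcal F}|\mu(\mathcal Df)|^2. \tag{2}
$$

The last series defines $\mathrm{KSD}(\mu)\in[0,\infty]$ for every probability measure $\mu$.

### 2.2 Time-averaged guarantees

For comparison, we record the known positive result, specialized to our target and initialization.

**Proposition 1 (Time-averaged accuracy; Banerjee et al., 2025, Thm. 1).** *Suppose that $k$ is $C^3$, that (1) has global solutions, and that*
$$C^*=\sup_z\big[z\cdot\nabla_2k(z,z)+d\,k(z,z)-\Delta_2k(z,z)\big]<\infty.$$
*Then, for all $N$ and $T>0$,*
$$
\frac1T\int_0^T\mathbb E\,\mathrm{KSD}^2(\mu^N_t)\,dt\le\frac{C^*}N,\qquad \mathrm{KL}\big(\mathrm{Law}(X^1(T),\dots,X^N(T))\,\big\|\,\pi^{\otimes N}\big)\le C^*T.
$$

Every $k\in\mathcal K$ satisfies these hypotheses.

## 3 Failure of Last-Iterate Consistency

### 3.1 A convergence-controlling counterexample

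**Definition 2 (Failure at level $j$).** A kernel $k\in\mathcal K$ *fails at level $j$* if there are an integer $N\ge j$ and a deterministic time $t\in[N,\exp(3\log^3N)]$ such that
$$
\mathbb P\Big(\min_i|X^i(t)|>j\ \text{ and }\ \mathrm{KSD}(\mu^N_t)>N\Big)>\frac18. \tag{3}
$$

Our main result is proved in Appendix C.

**Theorem 1 (Last-iterate inconsistency).** *There is a kernel $k=k_{\mathcal F}\in\mathcal K$ with the following properties.*

*(a) All derivatives of $k$ are bounded, and its reproducing kernel Hilbert space (RKHS) is dense in $C^1_0(\mathbb R^d)$.*

*(b) For any probability measures $\nu_n$, $\mathrm{KSD}(\nu_n)\to0$ implies $\nu_n\to\pi$ weakly.*

*(c) The kernel fails at every level $j\ge1$.*

*Moreover, given a smooth positive semidefinite kernel $k_0$, a compact subset of $\mathbb R^{2d}$ and an order $m$, one can choose $k$ arbitrarily close to $k_0$ in $C^m$ on that set.*

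> **Implication 1: Time averaging cannot be removed.** By (b), for each $a>0$ there is $C_a$ such that $d_{\rm BL}(\mu,\pi)\le a+C_a\mathrm{KSD}^2(\mu)$ for all $\mu$. Proposition 1 therefore gives
> $$\lim_{N\to\infty}\ \sup_{T>0}\ \frac1T\int_0^T\mathbb E\,d_{\rm BL}(\mu^N_t,\pi)\,dt=0.$$
> On the event in (3), however, $\mu_t^N$ gives no mass to the ball of radius $j$. Hence
> $$\limsup_{N\to\infty}\ \sup_{t\ge N}\ \mathbb E\,d_{\rm BL}(\mu^N_t,\pi)>0.$$
> The same limit superior is infinite for the KSD. It is also infinite for $W_1$, since $W_1(\mu^N_t,\pi)\ge j-\sqrt d$ on that event.

> **Implication 2: Chaos does not propagate uniformly in time.** Since $\mu_t\equiv\pi$, the last display also measures the distance to the mean-field solution. The failure is visible in a single particle. At the times in (3), $\mathbb P(|X^1(t)|>j)>1/8$, so the one-particle laws are not even tight.

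**Remark 1 (Time scales).** Proposition 1 and exchangeability give $\mathrm{KL}(\mathrm{Law}(X^1(t))\|\pi)\le C^*t/N$. Thus no failure of this kind can occur at times $o(N)$. Our failure times are quasi-polynomial in $N$.

**Remark 2 (Enforcing tightness).** To obtain (b), we include the tilted linear kernel $\sum_ag_a(x)g_a(y)$. The use of such a term to enforce tightness through *bounded* Stein functions is due to Barp et al. (2024, Thm. 12). Boundedness matters here: this term detects the escape of any fixed fraction of the mass, yet reacts to a single escaping particle only at order $1/N$.

### 3.2 Generic failure

The next result, also proved in Appendix C, shows that the example is not isolated.

**Theorem 2 (Generic inconsistency).** *The kernels that fail at every level form a dense $G_\delta$ subset of $\mathcal K$.*

## 4 Stability and Instability at Finite Rank

The usual mean-field estimates break down long before the times in (3). Our substitute is the following lemma, proved in Appendix A. It uses the moment-matching view of finite-rank SVGD (Liu and Wang, 2018) and the sign of the Stein Hessian at the target (Duncan et al., 2023).

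**Lemma 1 (Finite-rank stability).** *Let $\mathcal B$ be a finite family of basic features, and set $v_\mu=\sum_{f\in\mathcal B}f\,\mu(\mathcal Df)$. There are a constant $C$ and finitely many bounded continuous functions $h_l$ such that the following holds for all large $N$ and every $T$. Suppose that $C^1$ paths $X^1,\dots,X^N$, with empirical measure $\mu_t$, satisfy $\dot X^i=v_{\mu_t}(X^i)+b^i(t)$ on $[0,T]$, and that*
$$
\max_l|\mu_0h_l-\pi h_l|\le N^{-1/3},\qquad \sum_i\int_0^T\frac{|b^i|}{\langle X^i\rangle}\,dt\le\sqrt N.
$$
*Then*
$$\int_0^T\sup_x\,\langle x\rangle|v_{\mu_t}(x)|\,dt\le CN^{-1/3}.$$

With $b^i=0$, the lemma says that, with probability tending to one, every particle travels a total distance $O(N^{-1/3})$ over infinite time. The next result, proved in Appendix B, shows how little is needed to change this.

**Proposition 2 (Destabilization by five features).** *Let $\mathcal B$ be a finite family of basic features, and let $j,m\ge1$ and $\eta>0$. There is a family $\mathcal A$ of five functions in $C_c^\infty$ such that $\sum_{f\in\mathcal A}\|f\|_m^2\le\eta$ and $k_{\mathcal B\cup\mathcal A}$ fails at level $j$.*

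The construction uses two particles from the tails of the initial sample. One, the *anchor*, is held in place by its own self-interaction. It exerts a tiny constant force on the other, the *traveller*, and slowly drives it to a great distance. Lemma 1 keeps the remaining particles nearly still in the meantime.

The traveller then turns and falls back along a different route. On this route the kernel is still tiny, but the score $-x$ is so large that the traveller sweeps all other particles away from the origin. The fall lasts much longer than the uncertainty in its starting time, so the time in (3) can be chosen deterministically.

## 5 Discussion

Smoothness, boundedness, universality and convergence control do not make the last iterate of SVGD consistent, even for a Gaussian target and an exact initial sample. An all-time guarantee for a fixed kernel must use some further property. By the last part of Theorem 1, closeness to a standard kernel on a compact set is not such a property.

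The counterexample has limits. It is not translation invariant, so it leaves the question open for the Gaussian and inverse multiquadric kernels themselves. It uses an unbounded score and a second dimension, so it does not cover compact spaces or the line. The failure is shown along a subsequence of particle numbers and in continuous time. It passes to the Euler scheme for sufficiently small $j$-dependent steps, by the compactness argument in Lemma 2(a). We have not treated a fixed step size.

## Appendix A. Proof of Lemma 1: Finite-rank stability

Let $c^1,\dots,c^M$ be an orthonormal basis of the span of the vectors $(\mathcal Df(x))_{f\in\mathcal B}$, $x\in\mathbb R^d$, in $(\mathbb R^d)^{\mathcal B}$. If $M=0$ there is nothing to prove. Define
$$
u_p=\sum_ff\,c^p_f,\qquad s_p=\sum_fc^p_f\cdot\mathcal Df=\nabla\cdot u_p-x\cdot u_p,\qquad q_{pl}=\nabla s_p\cdot u_l .
$$
The vector $(\mu(\mathcal Df))_f$ lies in the span and has coordinates $\mu s_p$. Hence $v_\mu=\sum_p(\mu s_p)u_p$.

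The continuous functions $s_p$ are linearly independent. Their Gram matrix $\Gamma=(\pi(s_ps_l))_{p,l}$ therefore satisfies $\Gamma\succeq2\gamma I$ for some $\gamma>0$. Gaussian integration by parts gives $\pi s_p=0$ and $\pi q=-\Gamma$. Because the features are basic,
$$
|s_p|+|q_{pl}|+\langle x\rangle\big(|u_p|+|\nabla s_p|+|\nabla q_{pl}|\big)\le C.
$$

Take the $h_l$ to be all the functions $s_p$ and $q_{pl}$. Write $y(t)=\mu_ts\in\mathbb R^M$ and $J(t)=\int_0^t|y|$. Differentiating along the paths gives
$$
\dot y=(\mu_tq)\,y+\frac1N\sum_i\nabla s(X^i)\,b^i,\qquad \|\mu_tq+\Gamma\|\le C\big(N^{-1/3}+J(t)\big).
$$
So there is $c_0>0$ such that, for large $N$, $\|\mu_tq+\Gamma\|\le\gamma$ as long as $J\le c_0$. During that time,
$$
\frac{d|y|}{dt}\le-\gamma|y|+\frac CN\sum_i\frac{|b^i|}{\langle X^i\rangle}\quad\text{a.e.}
$$
Integration yields $\gamma J\le|y(0)|+CN^{-1/2}\le CN^{-1/3}$. Thus $J$ never reaches $c_0$ when $N$ is large. Finally, $\langle x\rangle|v_{\mu_t}(x)|\le C|y(t)|$. $\square$

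## Appendix B. Proof of Proposition 2: Destabilization by five features

Fix $w\in C_c^\infty$ with $w\ge0$, $w>0$ on $\{|x|\le j\}$, and $\|w\|_m^2\le\eta/2$. We will apply Lemma 1 to $\mathcal B\cup\{w\}$, and we write $v_t$ for the velocity field of this family at time $t$.

Fix also a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\int_0^1\chi=1/2$. All asymptotics below are as $N\to\infty$. Constants may depend on $d,\mathcal B,w,\chi,j,m$, but not on $N$ or the sample.

### B.1 The features

Set
$$
\delta=N^{-1/4},\qquad \varepsilon=e^{-\log^2N},\qquad R=e^{\log^3N},\qquad \lambda=\varepsilon^5/N.
$$
Note that $N$, $1/\varepsilon$ and $1/\lambda$ are all $R^{o(1)}$.

Choose $r>0$ and a point $c$ on the negative $x_1$-axis so that the half-space $L=\{x_1>r\}$ and the ball $E=B(c,1)$ each have $\pi$-measure $1/N$. Both $r$ and $|c|$ tend to infinity and are $O(\sqrt{\log N})$. Define
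$$
\chi_E(x)=\chi\Big(\frac{1-|x-c|}{\delta}\Big),\qquad \chi_L(x)=\chi\Big(\frac{x_1-r}\delta\Big)\chi\Big(5-\frac{|x|}R\Big),
$$
$$
V(\xi)=e_1+\chi(\xi_1-1)e_2,\qquad U(x)=\frac{V(x/R)}{|x|},
$$
$$
n=-3e_1+4e_2,\qquad \zeta(x)=n\cdot x+3R,\qquad \xi^\circ=3e_1+\tfrac32e_2,\qquad \xi^*=\tfrac56\xi^\circ .
$$
The family $\mathcal A$ consists of
$$
\begin{aligned}
A(x)&=\varepsilon\,\chi_E(x)\,e^{c\cdot(x-c)},\\
F_a(x)&=\varepsilon^2\chi_E(x)\,(x-c)_a+\varepsilon^3\chi_L(x)\,U_a(x),\qquad a=1,2,\\
G(x)&=N^4\,\chi_L(x)\,\chi(2x_1/R-3)\,\chi(\zeta(x))\,/\,|x|,\\
P(x)&=w(x)+N^3\,\chi\big(2-40|x/R-\xi^*|\big)\,/\,|x| .
\end{aligned}
$$
Here $A$ holds the anchor, $F_1$ and $F_2$ steer the traveller, $G$ makes it fall, and $P$ transmits its force to the other particles.

All five functions lie in $C_c^\infty$. Both $G$ and $P-w$ are supported in
$$
W=\{x_1\ge3R/2,\ \zeta\ge0\}.
$$
The $\|\cdot\|_m$-norms of $A,F_1,F_2$ are at most $\varepsilon N^{O(1)}$, and those of $G$ and $P-w$ are $O(N^4R^{-1/2})$. Hence $\sum_{f\in\mathcal A}\|f\|_m^2\le\eta$ for large $N$. For large $N$ we also have, everywhere on $\mathbb R^d$,
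$$
|\mathcal DF_a|\le\varepsilon^2N,\qquad \langle x\rangle|f|+|\mathcal Df|\le1\quad\text{for }f\in\{A,F_1,F_2\}. \tag{4}
$$

### B.2 The initial event

Let $\mathcal E$ be the event that the following hold at time zero:

- One particle, called $Y$, lies in $B(c,1-3\delta)$.
- One particle, called $Z$, lies in $\{x_1>r+3\delta\}$.
- All remaining particles, called *bystanders*, lie outside $B(c,1+\delta)\cup\{x_1>r-\delta\}$.
- All particles have norm at most $\log N$, and $\max_l|\mu^N_0h_l-\pi h_l|\le N^{-1/3}$.

Each of the two balls and two half-spaces listed here has $\pi$-measure $(1+o(1))/N$. For the balls, dilate about $c$ and use $\delta|c|\to0$. For the half-spaces, use that the Gaussian hazard rate near $r$ is $O(r)$.

The last condition has probability tending to one, by a Gaussian tail bound and Chebyshev's inequality. Therefore
$$
\mathbb P(\mathcal E)=N(N-1)\Big(\frac{1+o(1)}N\Big)^2\Big(1-\frac{2+o(1)}N\Big)^{N-2}-o(1)\longrightarrow e^{-2}>\frac18. \tag{5}
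$$
All estimates below hold uniformly on $\mathcal E$.

### B.3 The outward journey

Put $b^i=\dot X^i-v_t(X^i)$. Let $\sigma\in(0,\infty]$ be the first time at which one of the following conditions fails:

1. Every bystander is at distance less than $\delta/2$ from its starting point, and $|Y-c|<1-\delta$.
2. $Z_1>r+\delta$, $|Z|<4R$, and $Z\notin\operatorname{supp}(P-w)$.
3. $\sum_i\int_0^t|b^i|/\langle X^i\rangle<\sqrt N$.

Steps 1–4 take place on $[0,\sigma)$. They will show that all three conditions hold with room to spare until the end of Step 4. Lemma 1 gives
$$
\int_0^\sigma\sup_x\langle x\rangle|v_t(x)|\,dt=O(N^{-1/3})=o(\delta). \tag{6}
$$
Before $\sigma$, the feature $P$ acts exactly as $w$ does, and $A,F_1,F_2,G$ vanish near every bystander. Bystanders therefore have $b^i=0$ and move a distance $o(\delta)$.

**Step 1: The anchor.** Since $\mathcal DA(Y)=-A(Y)(Y-c)$, equation (2) gives
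$$
Nb^Y=-A(Y)^2(Y-c)+\sum_{a=1}^2F_a(Y)\big[\mathcal DF_a(Y)+\mathcal DF_a(Z)\big].
$$
We have $A(Y)^2\ge\varepsilon^2e^{-2|c|}$. By (4), the sum has norm at most $4\varepsilon^4N|Y-c|\le\frac13A(Y)^2|Y-c|$. Consequently, almost everywhere,
$$
\frac{d}{dt}|Y-c|\le-\frac{2A(Y)^2}{3N}|Y-c|+|v_t(Y)|,\qquad |b^Y|\le\frac{4A(Y)^2}{3N}|Y-c|.
$$
Integrating and using (6), we obtain
$$
|Y-c|\le1-2\delta,\qquad\int_0^\sigma|b^Y|\,dt\le2,\qquad\int_0^\sigma|Y-c|\,dt\le2N\varepsilon^{-2}e^{2|c|}. \tag{7}
$$

Next, $\mathcal DF_a(Y)=\varepsilon^2\big(e_a-(Y-c)_aY\big)$. The equation for the traveller is thus
$$
\dot Z=\lambda U(Z)+\lambda\varepsilon\Big(\tfrac12\nabla|U|^2(Z)-|U(Z)|^2Z\Big)+\frac1NG(Z)\mathcal DG(Z)+\rho, \tag{8}
$$
where $\rho=v_t(Z)-\lambda\big(U(Z)\cdot(Y-c)\big)Y$. By (6) and (7),
$$
\int_0^\sigma|Z||\rho|\,dt\le O(N^{-1/3})+C\varepsilon^3|c|e^{2|c|}=O(N^{-1/3}). \tag{9}
$$

**Step 2: The straight leg.** Until the first time $t_1$ at which $Z_1=R$, equation (8) reads
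$$
\dot Z=\frac{\lambda e_1}{|Z|}-\lambda\varepsilon\big(1+|Z|^{-2}\big)\frac Z{|Z|^2}+\rho .
$$
Write $Z_\perp=Z-Z_1e_1$. Then $\frac d{dt}|Z_\perp|\le|\rho|$ and $\dot Z_1\ge\lambda/(2|Z|)-|\rho|$. It follows that $|Z_\perp|\le2\log N$ and $Z_1\ge r+2\delta$. Dividing the inequality for $\dot Z_1$ by $Z_1$ and integrating gives
$$
\int\frac{\lambda}{|Z|^2}\,dt\le2\log R+1. \tag{10}
$$
So this leg contributes $O(\log^3N)$ to the sum in condition 3.

Moreover,
$$
\frac d{dt}\frac{|Z|^2}2=\lambda\Big(\frac{Z_1}{|Z|}-\varepsilon-\frac{\varepsilon}{|Z|^2}\Big)+Z\cdot\rho,\qquad 0\le1-\frac{Z_1}{|Z|}\le\frac{|Z_\perp|^2}{|Z|^2}.
$$
By (9) and (10), $|Z(t)|^2/2=\lambda(1-\varepsilon)t+O(\log^5N)$. Hence $t_1<\sigma$, and
$$
t_1=\frac{R^2}{2\lambda(1-\varepsilon)}+O(\lambda^{-1}\log^5N),\qquad \Big|\frac{Z(t_1)}R-e_1\Big|\le\frac{2\log N}R. \tag{11}
$$

**Step 3: The turn.** Let $\xi(s)$ be the deterministic solution of
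$$
\xi'=H_\varepsilon(\xi):=\frac{V(\xi)}{|\xi|}-\varepsilon|V(\xi)|^2\frac{\xi}{|\xi|^2},\qquad\xi(0)=e_1 .
$$
For $\varepsilon=0$, its orbit is the planar graph $\xi_2=\int_0^{\xi_1-1}\chi$. Along this graph, $\zeta(R\xi)/R=4\xi_2-3\xi_1+3$ is a convex function of $\xi_1$. It vanishes at $\xi_1=1$ with slope $-3$, and at $\xi_1=3$ with slope $1$. The orbit therefore first meets the fixed set $W/R$ at $\xi^\circ$, and it does so transversally.

It follows that, for small $\varepsilon$, the solution first meets $W/R$ at a deterministic time $s_N=O(1)$ and at a point $\xi^\circ+o(1)$. The crossing is transversal, uniformly in $N$.

Now put $\Xi(s)=Z(t_1+sR^2/\lambda)/R$. Until $Z$ enters $W$, the $G$ term in (8) vanishes. Near the reference orbit we then have
$$
\Xi'=H_\varepsilon(\Xi)+O(R^{-2})+(R/\lambda)\rho .
$$
By (9), the norm of the last term has integral $O(R^{-2})$ in $s$. The fields $H_\varepsilon$ are uniformly Lipschitz near the orbit. Grönwall's inequality and (11) thus give $|\Xi-\xi|=O(R^{-1}\log N)$.

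By transversality, $Z$ enters $W$ at a time $t_2<\sigma$ satisfying
$$
t_2=t^*+O(\lambda^{-1}R\log N),\qquad t^*:=\frac{R^2}\lambda\Big(\frac1{2(1-\varepsilon)}+s_N\Big).
$$
The time $t^*$ is deterministic. We have $\zeta(Z(t_2))=0$ and $Z(t_2)/R=\xi^\circ+o(1)$. This leg contributes $O(1)$ to condition 3.

**Step 4: Crossing the edge of $G$.** Consider times after $t_2$ while $\zeta(Z)\le1$ and $|Z/R-\xi^\circ|\le1/10$. This region does not meet $\operatorname{supp}(P-w)$. In it, $V=e_1+e_2$ and $G=N^4\chi(\zeta)/|x|$. By (8), $\dot Z=u+\rho$, where
$$
u=\frac\lambda{|Z|}\big(e_1+e_2+o(1)\big)+\frac{N^7\chi(\zeta)\chi'(\zeta)}{|Z|^2}\,n+\frac{G(Z)^2(1+|Z|^{-2})}N\,(-Z).
$$
The three scalar coefficients are nonnegative. Also
$$n\cdot(e_1+e_2)=1,\qquad n\cdot n=25,\qquad n\cdot(-Z)=3R-\zeta(Z)\ge|Z|/2.$$
Hence $n\cdot u\ge|u|/2$ and $n\cdot u\ge\lambda/(4R)$.

We have $\frac d{dt}\zeta(Z)=n\cdot u+n\cdot\rho$, and $\int|\rho|=o(1)$ by (9). So $\zeta(Z)$ reaches $1$ within time $5R/\lambda$, and $Z$ travels a distance at most $3$ meanwhile. Call the arrival time $t_3$. Conditions 1–3 still hold strictly, so $t_3<\sigma$, and
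$$
|t_3-t^*|\le R^{1+o(1)},\qquad Z(t_3)/R=\xi^\circ+o(1). \tag{12}
$$
At time $t_3$, all other particles have norm $O(\log N)$.

### B.4 The fall

From here on we do not use Lemma 1. Put $s=(t-t_3)N^7/R^2$ and consider $0\le s\le2$. We work as long as all particles other than $Z$ stay in $B(0,R)$ and $Z$ stays in
$$
\{1\le\zeta\le R,\ x_1\ge2R,\ |x|\le4R\}.
$$
On this set $G=N^4/|x|$. Using (4) and Definition 1, we find
$$
\mu^N_t(\mathcal DG)=-N^3\big(1+|Z|^{-2}\big)\frac Z{|Z|},\qquad|\mu^N_t(\mathcal DP)|\le CN^2,\qquad|\mu^N_t(\mathcal Df)|\le C\ \text{ for all other }f. \tag{13}
$$

Each particle $X\ne Z$ therefore satisfies $\langle X\rangle|\dot X|\le CN^2$. This gives $|X|^2\le O(\log^2N)+CR^2N^{-5}=o(R^2)$. For the traveller,
$$
\dot Z=-N^7\frac Z{|Z|^2}+O(N^5/R).
$$
Since $n\cdot(-Z)\ge2R$, the quantity $\zeta(Z)$ is strictly increasing. By Grönwall's inequality and (12),
$$
Z/R=\sqrt{1-8s/45}\;\xi^\circ+o(1).
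$$
For $s\le2$, this keeps $\zeta(Z)<R$, $Z_1>2R$ and $|Z|<4R$. So none of the working assumptions fails on $[0,2]$.

The limiting path passes through $\xi^*$ at $s^*=55/32$. Hence there is an absolute constant $\kappa>0$ such that $|Z/R-\xi^*|<1/40$ whenever $|s-s^*|\le2\kappa$. By (12), $|t_3-t^*|=o(R^2/N^7)$. On $\mathcal E$, the bound $|Z/R-\xi^*|<1/40$ therefore holds throughout the *deterministic* interval
$$
I=t^*+\frac{R^2}{N^7}\,[s^*-\kappa,\,s^*+\kappa]\subset[N,R^3].
$$

### B.5 Conclusion

Let $t\in I$ and work on $\mathcal E$. By (2) and (13),
$$\mathrm{KSD}(\mu^N_t)\ge|\mu^N_t(\mathcal DG)|\ge N^3.$$

Since $P=N^3/|x|$ near $Z$, we also have $\mu^N_t(\mathcal DP)=-N^2Z/|Z|+O(1)$. The first coordinate of this vector is at most $-N^2/2$. Thus every particle $X\ne Z$ satisfies $\dot X_1\le C-N^2w(X)/2$. Because $w\ge0$ everywhere and $w>0$ on $\{|x|\le j\}$, there is a constant $\kappa'>0$ such that
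$$
\frac d{dt}\arctan X_1\le C-\kappa'N^2\,\mathbf 1\{|X|\le j\}.
$$

Integrate this over $I$, whose length exceeds one. Each particle spends at most a fraction $C/N^2$ of $I$ in $\{|x|\le j\}$. That ball is therefore occupied for at most a fraction $C/N$ of $I$. By Fubini's theorem, some deterministic $t\in I$ satisfies
$$
\mathbb P\Big(\mathcal E\cap\big\{\min_i|X^i(t)|\le j\big\}\Big)\le C/N.
$$
Together with (5), this proves (3) for all large $N$. $\square$

## Appendix C. Proofs of Theorems 1 and 2

Let $\mathcal O_j\subset\mathcal K$ be the set of kernels that fail at level $j$.

**Lemma 2 (Persistence and approximation).**

*(a) If $k\in\mathcal O_j$, then $\mathcal O_j$ contains every $k'\in\mathcal K$ for which $\max_{|\alpha|,|\beta|\le1}\sup|\partial_x^\alpha\partial_y^\beta(k-k')|$ is sufficiently small.*

*(b) Let $k_0$ be a smooth positive semidefinite kernel and let $\phi\in C_c^\infty$. Then $\phi(x)k_0(x,y)\phi(y)$ is a limit in $\mathcal K$ of kernels $k_{\mathcal B}$ with $\mathcal B\subset C^\infty_c$ finite.*

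*Proof.* (a) Fix $N$ and $t$ as in (3). The initial configurations that lead to the event in (3) form an open set. This set has a compact subset of probability above $1/8$. Trajectories from that subset stay in a compact set up to time $t$, and they satisfy both strict inequalities with a uniform margin.

On a compact neighbourhood of these trajectories, the vector field (1) and the squared KSD depend continuously on the stated derivatives of the kernel. By Grönwall's inequality, both strict inequalities persist for $k'$.

(b) Let $(\psi_l)$ be an orthonormal basis of the separable RKHS of $k_0$. The $\psi_l$ are smooth, and
$$\sum_l(\partial^\alpha\psi_l(x))^2=(\partial^\alpha_x\partial^\alpha_yk_0)(x,x).$$
By Dini's theorem, these series converge locally uniformly. By Cauchy–Schwarz, $\sum_l\psi_l(x)\psi_l(y)$ then converges locally uniformly with all derivatives. Take $\mathcal B=\{\phi\psi_l:l\le M\}$ and let $M\to\infty$. $\square$

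### C.1 Proof of Theorem 2: Generic inconsistency

Let $\phi\in C_c^\infty$ equal one near the origin. For $k\in\mathcal K$, the decay in the definition of $\mathcal K$ gives $\phi(x/M)k(x,y)\phi(y/M)\to k$ in $\mathcal K$ as $M\to\infty$. By Lemma 2(b), kernels generated by finitely many basic features are therefore dense in $\mathcal K$.

Proposition 2 now shows that each $\mathcal O_j$ is dense, and Lemma 2(a) shows that it is open. Baire's theorem completes the proof. $\square$

### C.2 Proof of Theorem 1: Last-iterate inconsistency

Choose $p_1,p_2,\ldots\in C_c^\infty$ so that every function in $C_c^\infty$ is a $C^1$-limit of members of this sequence supported in a common compact set.

Let $\mathcal B_0$ consist of $\theta_0g_1,\dots,\theta_0g_d$, with $\theta_0>0$, and finitely many functions in $C_c^\infty$. By Lemma 2(b), with $\theta_0$ small, we can make $k_{\mathcal B_0}$ as close as we wish to $k_0$ in $C^m$ on the prescribed compact set.

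Fix $\eta_1>0$. Given $\mathcal B_{j-1}$ and $\eta_j$, proceed as follows.

1. Add the feature $\theta_jp_j$, where $\theta_j>0$ and $\|\theta_jp_j\|_{m+j}^2\le\eta_j$.
2. Apply Proposition 2 with level $j$, order $m+j$ and tolerance $\eta_j$. This gives a finite family $\mathcal B_j$ with $k_{\mathcal B_j}\in\mathcal O_j$.
3. By Lemma 2(a), choose $0<\eta_{j+1}\le\eta_j/2$ so that adding features with $\sum\|f\|_1^2\le4\eta_{j+1}$ cannot move the kernel out of $\mathcal O_j$ within $\mathcal K$.

Let $\mathcal F=\bigcup_j\mathcal B_j$ and $k=k_{\mathcal F}$. The features added after stage $j$ satisfy
$$\sum\|f\|_{m+j+1}^2\le\sum_{i>j}2\eta_i\le4\eta_{j+1}.$$
Hence $k\in\mathcal K$, and $k\in\mathcal O_j$ for every $j$. This proves (c). Taking $\eta_1$ small proves the approximation claim.

For (a), the derivatives are bounded because $k\in\mathcal K$. The RKHS consists of the sums $\sum_fa_ff$ with $a\in\ell^2(\mathcal F)$. By Cauchy–Schwarz, these sums lie in $C_0^1$. They include every $p_j$, so the RKHS is dense.

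For (b), suppose that $\mathrm{KSD}(\nu_n)\to0$. By (2), $\nu_n(\mathcal Df)\to0$ for every $f\in\mathcal F$. Pass to a subsequence that converges vaguely to a subprobability measure $\nu$. Then $\nu(\mathcal Dp_j)=0$ for all $j$, and hence $\nu(\mathcal Df)=0$ for all $f\in C_c^\infty$.

Since $\mathcal Df=\nabla(\pi f)/\pi$, the Radon measure $\nu/\pi$ has zero distributional gradient. Thus $\nu=a\pi$ for some $a\in[0,1]$. Now consider
$$
h=-\sum_{l=1}^d(\mathcal Dg_l)_l=\frac{|x|^2}{\langle x\rangle^2}-\nabla\cdot\frac{x}{\langle x\rangle^2}.
$$
We have $\pi h=0$, $\nu_nh\to0$, and $h-1\in C_0(\mathbb R^d)$. Therefore
$$
-1=\lim_n\nu_n(h-1)=a\,\pi(h-1)=-a.
$$
Every vague limit point is thus $\pi$, and so $\nu_n\to\pi$ weakly. $\square$
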